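# How Much Does a Reconstruction Remember? The Generator Term in VAEs and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training example is encoded and then decoded, the reconstruction can contain information about it that its latent code did not carry. This information, $I(\hat X_i;X_i\mid Z_i)$, is the generator term in the generalization bounds of Chen, Zhu and Shkurti (2025). We determine its worst-case value for every encoder with a density, every sample size $m$ and every atomless data distribution.

Let $\rho$ be the probability that a latent code identifies its example among the $m$ training examples. If any two generators in the class are within KL divergence $B$, the worst case is exactly $\rho B$. If they are only within $B$ of a reference generator, it lies between $\rho B$ and $\rho B+h(\rho)$, where $h$ is the binary entropy. The factor $1/m$ previously used for this term must therefore be replaced by $\rho$. For VAEs, KL regularization forces the term to vanish at the sharp rate $\log\log m/\log m$. For the bounded-score diffusion samplers of Chen et al., its worst case has order $\rho$ and is bounded uniformly in the diffusion time.

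## 1 Introduction

Variational autoencoders (VAEs) and diffusion models (DMs) both pair a randomized encoder with a randomized generator. Chen et al. (2025) used this structure to split the generalization gap into an encoder term and a generator term. The latter is $I(\hat X_i;X_i\mid Z_i)$, where $Z_i$ encodes the training example $X_i$ and $\hat X_i$ decodes $Z_i$. It is also a natural measure of memorization: it is what someone holding a noisy copy of an example learns by asking the model to restore it.

Suppose one output can carry at most $B$ nats about the training set. If the generator's input is independent of the data, the $m$ examples share these nats, and the average example receives at most $B/m$. But $Z_i$ is not independent of the data. It tells the generator which example to spend its budget on. We ask:

> *What fraction of its budget can a generator direct at the example it is asked to reconstruct?*

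Our contributions are as follows.

**1. An exact answer for general encoders.** The fraction is the identification probability $\rho$ (Theorems 4.1 and 4.2). The upper bounds allow any architecture and training algorithm, including a learned encoder. They recover the classical $B/m$ when the code is uninformative.

**2. A corrected estimate and a sharp rate for VAEs.** We show how to reweight the training-set estimate of the generator term. We also determine how much control the KL regularizer provides, including the leading constant (Theorem 5.1).

**3. Matching bounds for DMs.** For the samplers of Chen et al. with scores bounded by $L$, we prove two things (Theorem 6.2).

**(a)** The generator term is at most $8L^2\rho(T)$, which is nonincreasing in the diffusion time $T$.

**(b)** The order $\rho(T)$ is attained for every atomless distribution. In particular, the term need not be $O(1/m)$, even for one-dimensional Gaussian data.

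## 2 Related Work

**Information-theoretic generalization.** For a fixed encoder, the arguments of Xu and Raginsky (2017) and Bu et al. (2020) bound the generator term by $I(\theta;S)/m$. This charges for all the information in the trained parameters and can be infinite. Futami and Fujisawa (2025) give decoder-independent bounds for the squared reconstruction loss of VQ-VAEs.

The closest work is Chen et al. (2025), whose Theorem 6.3 and Appendix D.2 state bounds of the form $B/m$ using a single output. Their arguments share the budget equally among the examples. Conditioning on $Z_i$ breaks that symmetry, even for a permutation-invariant algorithm.

**Memorization in DMs.** Biroli et al. (2024) locate the time at which the empirical reverse process collapses onto a training point. Hunt et al. (2026) find a transition where mutual information equals $\log m$ for Bayesian denoisers with restricted observations. Dodson et al. (2026) find intermediate noise levels most prone to memorization. Pai et al. (2026) study the information in an unconditional sample. Our bounds concern prompted outputs, hold at finite $m$, and cover every generator with a given budget.

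**Related inequalities.** The $B/m$ principle underlies lower bounds for random access codes (Nayak, 1999). Theorem 4.1 treats an item requested through a noisy version of its own content. We are not aware of an earlier sharp inequality for this setting. Its proof replaces a weight by its running maximum, in the spirit of Fefferman and Stein (1971).

## 3 Problem Setup

**Notations.** All spaces are standard Borel, logarithms are natural, and $m\ge2$. We write $h$ for binary entropy, $\mathrm{kl}$ for binary KL divergence and $\Phi$ for the standard normal distribution function. We use $0\cdot\infty=0$.

### 3.1 Encoders and Generators

A possibly randomized algorithm receives $S=(X_1,\dots,X_m)\sim P^m$ and returns parameters $(\phi,\theta)$. The encoder $E_\phi(x)$ has a density $p_\phi(z\mid x)$ with respect to a $\sigma$-finite measure $dz$. The generator $G_\theta(z)$ is any Markov kernel. Using fresh randomness, draw $Z_i\sim E_\phi(X_i)$ and $\hat X_i\sim G_\theta(Z_i)$. The **generator term** is

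$$J=\frac1m\sum_{i=1}^m I(\hat X_i;X_i\mid Z_i,\phi).$$

The encoder is *fixed* if $\phi$ is constant, as in a DM. Then $J$ is exactly the average of the terms of Chen et al. For a learned encoder we also condition on $\phi$, which determines the meaning of the code. The unconditioned $i$th term exceeds ours by at most $I(\phi;X_i\mid Z_i)$.

### 3.2 Budgets and Identification

A *reference* $R_\phi(z)$ is a generator that depends on the data only through $\phi$. A class of generators has

- **radius** $B$ if $\mathrm{KL}(G_\theta(z)\|R_\phi(z))\le B$ always, for some reference;
- **diameter** $B$ if $\mathrm{KL}(G_\theta(z)\|G_{\theta'}(z))\le B$ for all $\theta,\theta',z$.

Diameter $B$ implies radius $B$. Neither condition limits the number of parameters.

Suppose an observer knows $(S,\phi)$ and sees the code of a uniformly chosen example. The best guess of its index maximizes $p_\phi(z\mid X_j)$ over $j$. It succeeds with the **identification probability**

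$$\rho=\frac1m\,\mathbb E\int\max_j p_\phi(z\mid X_j)\,dz\ \in[1/m,1].$$

Finally, define

$$\Gamma=\frac1m\,\mathbb E\int\max_j p_\phi(z\mid X_j)\,\mathrm{KL}(G_\theta(z)\|R_\phi(z))\,dz,\qquad
h_m(\rho)=\frac{m-1}{m}\,h\!\left(\frac{m\rho-1}{m-1}\right).$$

Radius $B$ gives $\Gamma\le\rho B$. Also $h_m(1/m)=0$, and $h_m(\rho)\le h(\rho)$ by concavity.

## 4 General Theoretical Results

**Theorem 4.1.** *For every algorithm and every reference,*

$$J\le\Gamma+h_m(\rho)+\frac{I(\phi;S)}m.\tag{1}$$

*If the generator class has diameter $B$, then also*

$$J\le\rho B+\frac{I(\phi;S)}m.\tag{2}$$

For a fixed encoder, let $J^{\rm diam}(B)$ and $J^{\rm rad}(B)$ be the suprema of $J$ over all algorithms whose generator class has diameter $B$ and radius $B$, respectively.

**Theorem 4.2.** *For every fixed encoder, atomless $P$ and $0<B<\infty$,*

$$J^{\rm diam}(B)=\rho B,\qquad \rho B\le J^{\rm rad}(B)\le\rho B+h_m(\rho),$$

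*and, with the essential supremum taken under $P$,*

$$\lim_{m\to\infty}mJ^{\rm rad}(B)=B\int\operatorname*{ess\,sup}_{x}p(z\mid x)\,dz.\tag{3}$$

*Moreover, none of the three terms in (1) can be multiplied by a universal constant smaller than one.*

**Discussion.** A generator can attain $\rho B$ in the limit by guessing which example produced the code and spending its whole budget on that guess. The upper bounds show that hedging among candidates, or mixing information about many examples, gains nothing under a diameter constraint. Under a radius constraint it gains at most one bit. This gain is possible because an output can reveal whether a matching example was found.

The logarithm of the integral in (3) is the encoder's maximal leakage (Issa et al., 2020). Thus the worst case is $O(1/m)$ exactly when this leakage is finite.

The theorem also covers repeated use of a model. An observer who holds $Z_i$ and makes $k$ adaptive queries to a generator of radius $B$ obtains a transcript of radius $kB$, by the chain rule. For a fixed encoder, the observer learns on average at most $k\rho B+h(\rho)$ additional nats about $X_i$.

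The same proof bounds the train–test gap. Let $\Delta(\hat x,z,x)\in[0,1]$ be any loss, and put $\mathcal L_{\rm tr}=\frac1m\sum_i\mathbb E\Delta(\hat X_i,Z_i,X_i)$. Let $\mathcal L_{\rm te}$ and $\mathcal L_R$ be the expected losses when a fresh example is encoded and then decoded by $G_\theta$ and $R_\phi$, respectively.

**Corollary 4.3.** *With $\Psi=\Gamma+h(\rho)+I(\phi;S)/m$,*

$$\mathrm{kl}\big(\mathcal L_{\rm tr}\,\|\,(1-\rho)\mathcal L_{\rm te}+\rho\mathcal L_R\big)\le\Psi,
\qquad |\mathcal L_{\rm te}-\mathcal L_{\rm tr}|\le\rho+\sqrt{\Psi/2}.$$

The proofs are in Appendix B.

## 5 Analysis of VAEs

VAE training penalizes the *rate* $\frac1m\sum_i\mathbb E\,\mathrm{KL}(E_\phi(X_i)\|\pi)$, where $\pi$ is a Gaussian prior. A small rate makes identification hard, so it also controls the generator term.

**Theorem 5.1.** *Fix an atomless $P$, $r>0$ and $B\ge\log2$. Over all encoder–generator algorithms with rate at most $r$, radius $B$ and $I(\phi;S)\le m/\log m$,*

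$$\sup J=(1+o(1))\,\frac{r\log\log m}{\log m}\qquad(m\to\infty).$$

*Fixed encoders already attain this rate.*

The proof is in Appendix C. The leading contribution comes from the entropy term in (1), so it does not depend on $B$.

**Comparison with the previous estimate.** Take $G_\theta(z)=\mathcal N(\mu_\theta(z),\mathbf I)$, and use an untrained decoder with mean $\mu_0$ as reference. Then

$$\Gamma=\frac1{2m}\sum_i\mathbb E\big[\hat\rho(Z_i)\,\|\mu_\theta(Z_i)-\mu_0(Z_i)\|^2\big],\qquad
\hat\rho(z)=\frac{\max_j p_\phi(z\mid X_j)}{\sum_j p_\phi(z\mid X_j)}.$$

Appendix D.2 of Chen et al. uses this expression with $1/m$ in place of $\hat\rho(Z_i)$. For well-separated encoder posteriors, the two differ by a factor close to $m$.

**Practical guidance.** Both $\Gamma$ and $\rho=\frac1m\sum_i\mathbb E\hat\rho(Z_i)$ have unbiased estimates from the training set. If the encoder is frozen independently of that set, they determine the whole bound (1). A decoder penalty based on this bound should put the most weight on codes that point to a single example.

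## 6 Analysis of Diffusion Models

The variance-preserving encoder is $E_T(x)=\mathcal N(e^{-\beta_T/2}x,(1-e^{-\beta_T})\mathbf I)$, where $\beta_T$ increases to infinity. Write $\gamma_T=1/(e^{\beta_T}-1)$ for its signal-to-noise ratio and $\rho(T)$ for its identification probability.

We use the sampler in Theorem 6.3 of Chen et al. Starting at $Y_0=z$, it runs

$$Y_k=(1-\eta_k/2)Y_{k-1}+\eta_k s_k(Y_{k-1})+\sqrt{\eta_k}\,\xi_k,\qquad k=1,\dots,N,\tag{4}$$

and outputs $Y_N$. The $\xi_k$ are independent standard Gaussians, and we take $0<\eta_k<2$. The learned scores are measurable functions with $\|s_k\|\le L$. Chen et al. state their boundedness assumption for the empirical score and apply it to the learned one. We assume it directly for the latter.

### 6.1 The Generator Term for Discretized Samplers

For $0\le k\le N$ put $a_k=\prod_{j>k}(1-\eta_j/2)$, and set

$$\Lambda=\sum_{k=1}^N a_k\eta_k,\qquad V=\sum_{k=1}^N a_k^2\eta_k,\qquad B_T=\frac{L^2\Lambda^2}{2V}.$$

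**Lemma 6.1.** *The samplers (4) have radius $B_T$ and diameter $4B_T$, and*

$$B_T\le\min\Big\{2L^2,\ \tfrac12L^2\sum_k\eta_k\Big\}.$$

The lemma uses the shift-reduction idea of Feldman et al. (2018).

**Theorem 6.2.** *Fix $T>0$ and the step sizes.*

**(a)** *Every algorithm satisfies*

$$J\le\min\{\rho(T)B_T+h_m(\rho(T)),\ 4\rho(T)B_T\}\le8L^2\rho(T).$$

**(b)** *There is $c>0$, depending only on $L$ and the step sizes, such that for every $m$ and every atomless $P$ on any $\mathbb R^d$, some permutation-invariant algorithm has $J\ge c\rho(T)$.*

**(c)** *Fix also $m$, an atomless $P$ and $\varepsilon>0$. For all large $L$, after the data are padded with $O(L^2)$ zero coordinates, some algorithm has $J\ge(1-\varepsilon)\rho(T)B_T$. Padding does not change $\rho(T)$.*

**Comparison with the previous bound.** Chen et al. state that $J\le L^2\sum_k\eta_k/(2m)$. This holds if the sampler starts from noise independent of $S$. It fails when the sampler starts from $E_T(X_i)$, as their Theorem 6.2 requires.

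For standard Gaussian data, $m\rho(T)$ tends to the integral in (3), which is infinite. Part (b) then gives $mJ\to\infty$. Dilating any atomless $P$ sends $\rho(T)$ to one, so no distribution-free bound can vanish with $m$. For $N=1$, part (c) exceeds the stated bound by a factor arbitrarily close to $m$.

### 6.2 Dependence on the Diffusion Time

**Proposition 6.3.** *The function $\rho(T)$ is nonincreasing and tends to $1/m$. If $\|X\|\le D$ almost surely, then*

$$\rho(T)\le\bar\rho(T):=\Phi\big(\Phi^{-1}(1/m)+D\sqrt{\gamma_T}\big).$$

*For the uniform distribution on the sphere of radius $D$ in $\mathbb R^d$, $\lim_{d\to\infty}\rho(T)\ge\bar\rho(T)/e$.*

The upper bound is a standard hypothesis-testing converse, as in Polyanskiy et al. (2010). With Theorem 6.2, it shows that the worst case over data of radius $D$ has order $\bar\rho(T)$. For fixed $L$ and step sizes, if $D^2\gamma_T/(2\log m)\to\kappa$, Gaussian tail asymptotics give

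$$\sup J=m^{-(1-\sqrt\kappa)_+^2+o(1)}.$$

Every exponent between zero and one occurs.

**The trade-off in $T$.** Theorem 6.2 gives $\limsup_{T\to\infty}J\le2L^2/m$, whatever steps are used. The unbounded growth of the earlier estimate comes from charging for the whole sampling path. The product $\rho(T)B_T$ instead combines a bounded budget with a decreasing identification probability. Long diffusion times may still hurt through score approximation (Franzese et al., 2023).

The uniform budget in Lemma 6.1 uses the contraction in (4). Other samplers need their own budgets. For example, ancestral sampling stopped at time $\delta>0$, with predicted images clipped to norm $D$, has radius $D^2(\gamma_\delta-\gamma_T)/2$. Indeed, a step from time $t$ to $s<t$ costs $(\gamma_s-\gamma_t)\|\hat x\|^2/2$ relative to the prediction zero (Kingma et al., 2021). This budget is also bounded in $T$.

The proofs for this section are in Appendix D.

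## 7 Conclusion

The share of its budget that a generator can spend on the example it reconstructs is the probability that the latent code identifies that example. This determines the worst-case generator term for general encoders and gives its dependence on sample size and diffusion time.

The lower bounds use specially constructed models, so they do not predict the behavior of a particular trained network. The constant in Theorem 6.2(b) depends on the discretization. For learned encoders, $I(\phi;S)$ must be controlled separately.

## A Preliminaries

We use two standard facts. First, if a random probability measure $W$ has mean $\bar W$ and $Q$ is nonrandom, the chain rule gives

$$\mathbb E\,\mathrm{KL}(W\|Q)=\mathbb E\,\mathrm{KL}(W\|\bar W)+\mathrm{KL}(\bar W\|Q).\tag{5}$$

This holds in $[0,\infty]$, and also conditionally. Second, if an event has probability $u$ under $\mu$ and $v$ under $\nu$, then

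$$\mathrm{KL}(\mu\|\nu)\ge\mathrm{kl}(u\|v)\ge u\log(1/v)-h(u).\tag{6}$$

If $P$ is atomless, then for every $K$ there is a *label map* $\ell$ with $\ell(X)$ uniform on $[K]=\{1,\dots,K\}$. Finitely many output symbols can be represented by distinct points of the data space.

**Lemma A.1.** *Fix $P$, $m$ and an encoder. Consider a sequence of algorithms and label maps with $K\to\infty$. Suppose there are functions $g$ with*

$$\frac1m\sum_i\Pr\big(g(\hat X_i,Z_i)=\ell(X_i)\big)\ge q-o(1).$$

*Then $J\ge(q-o(1))\log K$.*

*Proof.* Given $Z_i=z$, the law of $X_i$ is $w(x,z)P(dx)$, where $w(x,z)=p(z\mid x)/\mathbb E\,p(z\mid X)$. For fixed $M$, consider the event

$$\{g(\hat X_i,Z_i)=\ell(X_i),\ w(X_i,Z_i)\le M\}.$$

If $\hat X_i$ and $X_i$ are made conditionally independent given $Z_i$, this event has probability at most $M/K$. By (6),

$$J\ge\big(q-o(1)-\Pr(w(X_1,Z_1)>M)\big)\log(K/M)-\log2.$$

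Divide by $\log K$, let $K\to\infty$, and then let $M\to\infty$. ∎

## B Proof of the General Results

### B.1 Upper Bounds (Proof of Theorem 4.1)

For $0\le i\le m$, let $\mathcal F_i=\sigma(\phi,X_1,\dots,X_i)$ and $W_i(z)=\mathbb E[G_\theta(z)\mid\mathcal F_i]$. For each $z$ this is a martingale of probability measures. For $i\ge1$ put

$$p_i(z)=p_\phi(z\mid X_i),\qquad M_i=\max_{j\le i}p_j,\qquad C_i=\mathrm{KL}(W_i\|W_{i-1}),$$

and let $M_0=0$. We suppress $z$ and write $R=R_\phi$.

**Step 1: reveal the examples in order.** By the chain rule,

$$I(\hat X_i;X_i\mid Z_i,\phi)\le I(X_{<i};X_i\mid Z_i,\phi)+I(\hat X_i;X_i\mid Z_i,\mathcal F_{i-1}).$$

The code $Z_i$ is drawn from $(X_i,\phi)$ alone, and the examples are independent. Hence

$$I(X_{<i};X_i\mid Z_i,\phi)\le I(X_{<i};X_i\mid\phi)\le I(\phi,X_{<i};X_i)=I(\phi;X_i\mid X_{<i}).$$

The last terms sum to $I(\phi;S)$.

Given $\mathcal F_i$, the code $Z_i$ is independent of $\theta$. So $\hat X_i$ has law $W_i(Z_i)$ given $(\mathcal F_i,Z_i)$. Apply (5) conditionally on $(\mathcal F_{i-1},Z_i)$. For any $\mathcal F_{i-1}$-measurable kernels $Q_i$, we obtain

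$$mJ\le I(\phi;S)+\sum_i\mathbb E\int p_i\,\mathrm{KL}(W_i\|Q_i)\,dz.\tag{7}$$

**Step 2: a weighted chain rule.** Fix $z$. Both $M_{i-1}$ and $R$ are $\mathcal F_{i-1}$-measurable, so (5) gives

$$\mathbb E[M_{i-1}\mathrm{KL}(W_i\|R)]=\mathbb E[M_{i-1}C_i]+\mathbb E[M_{i-1}\mathrm{KL}(W_{i-1}\|R)].$$

Add $\mathbb E[(M_i-M_{i-1})\mathrm{KL}(W_i\|R)]$ to both sides and iterate from $i=m$ down to $i=1$:

$$\mathbb E[M_m\mathrm{KL}(W_m\|R)]=\sum_i\mathbb E\big[(M_i-M_{i-1})\mathrm{KL}(W_i\|R)+M_{i-1}C_i\big].\tag{8}$$

Only nonnegative quantities have been added. By convexity, the integral of the left side over $z$ is at most $m\Gamma$.

**Step 3: proof of (1).** Choose $Q_i=\epsilon_iR+(1-\epsilon_i)W_{i-1}$ with constants $\epsilon_i\in[0,1]$. Since $Q_i$ dominates each of its two parts,

$$\mathrm{KL}(W_i\|Q_i)\le\mathrm{KL}(W_i\|R)+\log\frac1{\epsilon_i},\qquad
\mathrm{KL}(W_i\|Q_i)\le C_i+\log\frac1{1-\epsilon_i}.$$

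Split the weight as

$$p_i=(M_i-M_{i-1})+\min\{p_i,M_{i-1}\}.$$

The two parts have total masses $r_i:=\mathbb E\int(M_i-M_{i-1})\,dz$ and $1-r_i$. Use the first bound on the first part and the second bound on the second. Since $\min\{p_i,M_{i-1}\}C_i\le M_{i-1}C_i$, identity (8) yields

$$\sum_i\mathbb E\int p_i\,\mathrm{KL}(W_i\|Q_i)\,dz\le m\Gamma+\sum_i\Big[r_i\log\frac1{\epsilon_i}+(1-r_i)\log\frac1{1-\epsilon_i}\Big].\tag{9}$$

Take $\epsilon_i=r_i$. Because $r_1=1$ and $\sum_ir_i=m\rho$, concavity gives $\sum_ih(r_i)\le mh_m(\rho)$. With (7), this proves (1).

**Step 4: proof of (2).** Choose $Q_i=W_{i-1}$. Iterating (5) with $Q=W_{j-1}$ gives

$$\mathbb E\Big[\sum_{i\ge j}C_i\,\Big|\,\mathcal F_j\Big]=\mathbb E[\mathrm{KL}(W_m\|W_{j-1})\mid\mathcal F_j]\le B.$$

The inequality follows from joint convexity, since both measures are mixtures of generators in the class. Therefore

$$\sum_i\mathbb E[p_iC_i]\le\sum_i\mathbb E[M_iC_i]=\sum_j\mathbb E\Big[(M_j-M_{j-1})\sum_{i\ge j}C_i\Big]\le B\,\mathbb EM_m.$$

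Integrate over $z$ and apply (7). ∎

### B.2 Sharpness (Proof of Theorem 4.2)

**The value $\rho B$.** The upper bounds follow from Theorem 4.1. For the lower bound, let $\hat\jmath(S,z)$ maximize $p(z\mid X_j)$, and put $\delta=1/\log K$ for large $K$. Consider the generator that outputs $\ell(X_{\hat\jmath})$ with probability $1-\delta$ and a uniform label otherwise. Its likelihood ratios are at most $K/\delta$, so it has diameter $\log(K/\delta)$. By Lemma A.1, its generator term is at least $(\rho-o(1))\log K$.

Now keep its output with probability $t=B/\log(K/\delta)$, independently of everything else. Otherwise output a separate erasure symbol. This multiplies both the diameter and the generator term by $t$. The new class has diameter $B$ and $J\ge(\rho-o(1))B$. Hence $J^{\rm rad}(B)\ge J^{\rm diam}(B)\ge\rho B$. Taking $B$ large shows that the coefficient of $\Gamma$ in (1) is optimal.

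**The limit (3).** Let $p^*(z)=\operatorname*{ess\,sup}_xp(z\mid x)$. By monotone convergence, $m\rho\uparrow\int p^*$, which gives the lower bound. For the upper bound, take $Q_i=W_{i-1}$ in (7). Use $p_i\le p^*$ and the consequence $\sum_i\mathbb EC_i\le\mathbb E\,\mathrm{KL}(W_m\|R)\le B$ of (5).

**The entropy term.** Let $n\ge2m$ and $q\in(0,1)$. Choose maps with $(\alpha(X),\ell(X))$ uniform on $[n]\times[K]$. The encoder outputs $\alpha(X)$ with probability $q$ and a uniform element of $[n]$ otherwise. The generator outputs $\ell(X_j)$ for the first $j$ with $\alpha(X_j)=z$, and outputs $0$ if there is none. With a uniform reference, $\Gamma=\rho\log(K+1)$.

Let $U_i=\ell(X_i)\mathbf 1\{\alpha(X_i)=Z_i\}$ and $q'=q+(1-q)/n$. Then $H(U_i\mid Z_i)=h(q')+q'\log K$. The output differs from $U_i$ only if $\alpha(X_j)=Z_i$ for some $j\ne i$, which has probability at most $m/n$. Fano's inequality gives

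$$J\ge h(q')+q'\log K-h(m/n)-(m/n)\log K.\tag{10}$$

As $n\to\infty$, we have $\rho\to q+(1-q)/m$. Next let $m\to\infty$, and then $K\to\infty$. Both $h_m(\rho)$ and the resulting lower bound on $J-\Gamma$ tend to $h(q)$.

**The learned-encoder term.** View the labels as elements of $\mathbb Z_K$. Let $\phi=(\ell(X_j)-\ell(X_1))_{j\ge2}$, let the encoder always output $\phi$, and let the generator output $\ell(X_1)$. Then $J=\log K$, $\rho=1/m$ and $I(\phi;S)=(m-1)\log K$. With a uniform reference, $\Gamma=(\log K)/m$. So (1) is an equality. ∎

### B.3 The Train–Test Gap (Proof of Corollary 4.3)

Take $\epsilon_i=\rho$ in Step 3. Compare the law of $(\phi,X_{<i},X_i,Z_i,\hat X_i)$ with the following law. Keep $(\phi,X_{<i})$, draw a fresh example, encode it with $E_\phi$, and decode with $Q_i$. The KL divergence between these laws is

$$I(\phi,X_{<i};X_i)+\mathbb E\int p_i\,\mathrm{KL}(W_i\|Q_i)\,dz.$$

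By (9), its average over $i$ is at most $\Psi$. Since $W_{i-1}$ is the conditional mean of $G_\theta$, the expected loss under the second law is $(1-\rho)\mathcal L_{\rm te}+\rho\mathcal L_R$. Apply data processing to a Bernoulli variable with parameter $\Delta$, and average using convexity of $\mathrm{kl}$. The second claim follows from Pinsker's inequality. ∎

## C Proof for VAEs (Theorem 5.1)

Let $U$ be a uniform index. The rate is the KL divergence from the law of $(\phi,S,U,Z_U)$ to the law in which the code is drawn independently from $\pi$. The optimal guess of $U$ succeeds with probabilities $\rho$ and $1/m$ under these laws. By (6),

$$\rho\log m\le r+h(\rho).$$

This first gives $\rho\to0$, and then $\rho\le(r+o(1))/\log m$. By (1),

$$J\le\rho B+h(\rho)+\frac1{\log m}\le(1+o(1))\frac{r\log\log m}{\log m}.$$

For the lower bound, use the construction behind (10) with $K=1$, $n=\lceil m\log^2m\rceil$ and $q=r/\log n$. Partition the latent space into $n$ cells of equal $\pi$-mass, and represent each code by a draw from $\pi$ conditioned on the corresponding cell. By convexity, the rate is at most $q\log n=r$. The radius is $\log2$, and

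$$J\ge h(q')-h(m/n)=(1+o(1))\frac{r\log\log m}{\log m}.\qquad∎$$

## D Proofs for Diffusion Models

### D.1 Proof of Lemma 6.1

Unrolling (4) gives

$$Y_N=a_0z+\sum_ka_k\eta_ks_k(Y_{k-1})+\sum_ka_k\sqrt{\eta_k}\,\xi_k.\tag{11}$$

Define probability vectors $\mu_k=a_k\eta_k/\Lambda$ and $\nu_k=a_k^2\eta_k/V$. The ratio $\nu_k/\mu_k$ increases with $k$, so they have a coupling $(\omega_{jk})$ supported on $j\le k$. Put

$$u_k=\frac{\Lambda}{a_k\sqrt{\eta_k}}\sum_{j\le k}\omega_{jk}s_j(Y_{j-1}),\qquad\tilde\xi_k=\xi_k+u_k.$$

Then $Y_N=a_0z+\sum_ka_k\sqrt{\eta_k}\,\tilde\xi_k$, which is the same function of $\tilde\xi$ for every score.

For fixed $z$ and scores, $u_k$ is a function of $\xi_{<k}$, and hence by induction of $\tilde\xi_{<k}$. Given its past, $\tilde\xi_k$ is therefore $\mathcal N(u_k,\mathbf I)$, with $\|u_k\|^2\le L^2\Lambda^2\nu_k/V$. The chain rule and data processing bound the divergence from the zero-score sampler by $B_T$. Between two samplers, the conditional means differ by at most twice as much, which gives $4B_T$.

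Finally, $a_k\eta_k=2(a_k-a_{k-1})$. Thus $\Lambda=2(1-a_0)$ and $V\ge\sum_k(a_k^2-a_{k-1}^2)=1-a_0^2$, so $B_T\le2L^2$. Cauchy–Schwarz gives $\Lambda^2\le V\sum_k\eta_k$. ∎

### D.2 Proof of Theorem 6.2

Part (a) follows from Theorem 4.1 and Lemma 6.1.

**Part (b).** For each $z$, choose a set $A_z$ of $P$-mass $1/m$ on which $p(z\mid\cdot)$ is largest. Split it into parts $A_z^+$ and $A_z^-$ of equal posterior mass. These choices can be made measurably in $z$: since $P$ is atomless, we may break ties and split by thresholding a uniform $[0,1]$-valued function of $X$.

If $u$ is the density threshold defining $A_z$, then

$$\frac1m\mathbb E\max_jp(z\mid X_j)\le\frac um+\mathbb E(p(z\mid X)-u)_+=\int_{A_z}p(z\mid x)P(dx).$$

Integrating over $z$ gives $\Pr(X_i\in A_{Z_i})\ge\rho(T)$.

Let $b(S,z)=\pm1$ if exactly one training example lies in $A_z$ and it lies in $A_z^\pm$. Otherwise let $b=0$. For a fixed unit vector $v$, set $s_1(z)=Lb(S,z)v$, and set $s_k=0$ for $k\ge2$. By (11),

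$$\langle Y_N-a_0z,v\rangle/\sqrt V=\lambda b+\zeta,\qquad\lambda=La_1\eta_1/\sqrt V,$$

where $\zeta$ is an independent standard normal.

Condition on $Z_i=z$ and on $X_i\in A_z$. The side containing $X_i$ is a fair sign. Independently of this sign, no other example lies in $A_z$ with probability $(1-1/m)^{m-1}\ge1/e$. In that case $b$ equals the sign, and otherwise $b=0$. So the sign of the displayed statistic is correct with probability at least $1/2+\delta$, where $\delta=(\Phi(\lambda)-1/2)/e$.

The indicator of $X_i\in A_{Z_i}$ is a function of $(X_i,Z_i)$, so conditioning on it cannot increase $I(\hat X_i;X_i\mid Z_i)$. Fano's inequality now gives

$$J\ge\big(\log2-h(1/2+\delta)\big)\rho(T).$$

**Part (c).** Fix $\delta\in(0,1/2)$ and let $L\to\infty$. Put $K=\lfloor\exp((1-2\delta)^2B_T)\rfloor$. In $O(\delta^{-2}\log K)$ padding coordinates, choose unit vectors $v_1,\dots,v_K$ with pairwise inner products at most $\delta$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

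The padding coordinates of the code are independent Gaussian noise. They change neither $\rho(T)$ nor the function $w$ in Lemma A.1, so the proof of that lemma still applies.

Let $\ell^*=\ell(X_{\hat\jmath(S,z)})$ and set $s_1(z)=Lv_{\ell^*}$. For $k\ge2$, let $s_k(y)$ be $L$ times whichever of $v_{\ell(X_1)},\dots,v_{\ell(X_m)}$ has the largest inner product with $y$.

Compare this sampler with the process that uses $Lv_{\ell^*}$ at every step and has the same noise. After step $k$, the padding coordinates of that process equal $b_kLv_{\ell^*}+\zeta_k$. Here $b_k>0$, and $\zeta_k$ is a centered isotropic Gaussian independent of $(S,\ell^*)$. Neither $b_k$ nor the variance per coordinate depends on $L$. A different candidate $v$ can win only if

$$\langle\zeta_k,v-v_{\ell^*}\rangle\ge(1-\delta)b_kL.$$

There are at most $mN$ such comparisons, so the two processes agree with probability tending to one.

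When they agree, the padding coordinates of $(Y_N-a_0z)/\sqrt V$ equal $\sqrt{2B_T}\,v_{\ell^*}+\zeta$, with $\zeta$ an independent standard Gaussian. The inner product with $v_{\ell^*}$ is $\sqrt{2B_T}+O_P(1)$. The largest inner product with another $v_j$ is at most

$$\delta\sqrt{2B_T}+\sqrt{2\log K}+O_P(1)\le(1-\delta)\sqrt{2B_T}+O_P(1).$$

Thus $\ell^*$ can be recovered from $(\hat X_i,Z_i)$ with probability tending to one. On average over $i$, it equals $\ell(X_i)$ with probability at least $\rho(T)$. Lemma A.1 gives $J\ge(\rho(T)-o(1))(1-2\delta)^2B_T$. Choose $\delta$ small in terms of $\varepsilon$. ∎

### D.3 Proof of Proposition 6.3

A later code is a randomized function of an earlier one, so $\rho(T)$ is nonincreasing. For each $S$, the laws $E_T(X_j)$ converge in total variation to the same Gaussian. Bounded convergence gives $\rho(T)\to1/m$.

Rescale the code to $\sqrt{\gamma_T}X+\xi$ and put $\lambda=D\sqrt{\gamma_T}$. Given $S$, let $q_j$ be the standard Gaussian measure of the region where the optimal guess is $j$. Then $\sum_jq_j=1$. By the Neyman–Pearson lemma, the success probability for example $j$ is at most $f(q_j)$, where $f(q)=\Phi(\Phi^{-1}(q)+\lambda)$. The derivative $f'(q)=\exp(-\lambda\Phi^{-1}(q)-\lambda^2/2)$ decreases, so Jensen's inequality gives $\rho(T)\le f(1/m)$.

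On the sphere, the optimal guess maximizes the inner product with the code. As $d\to\infty$, the Gram matrix of $S$ converges in probability to $D^2\mathbf I_m$. For independent standard normals $\zeta_j$ and $t=\Phi^{-1}(1-1/m)$,

$$\rho(T)\to\Pr\Big(\lambda+\zeta_1>\max_{j\ge2}\zeta_j\Big)\ge\Pr(\lambda+\zeta_1>t)\,(1-1/m)^{m-1}\ge\bar\rho(T)/e.\qquad∎$$
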